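\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\begin{document}

\title{The Limits of Diagnostic Checking for Non-causal Time Series with Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much misspecification can be detected in a possibly non-causal autoregression with infinite variance, and we construct one rank test that reaches this limit. The test has no tuning parameter and keeps its level at every sample size, whatever the coefficients and the innovation law. For regularly varying innovations with a smooth density we find the sharp detection boundary for a residual coefficient at one of $m$ lags. For symmetric $\alpha$-stable innovations it is $(\alpha\log m/n)^{1/\alpha}$. We also find when a wrong causal order becomes undetectable. If $n(2-\alpha)/(4\log n)\to\lambda$, the greatest possible power at level $\gamma$ tends to $1-(1-\gamma)e^{-\lambda}$, and the same statistic attains it. In both problems, portmanteau tests based on rank correlations fall short by a power of $n$.
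\end{abstract}

\section{Introduction}

Autoregressive (AR) models with infinite variance describe series in which a few shocks dominate, such as teletraffic (Resnick, 1997), trading volumes (Andrews et al., 2009) and speculative prices (Gouri\'eroux and Zako\"{\i}an, 2017). Their innovations are not Gaussian, so the position of the AR roots relative to the unit circle is identifiable (Breidt and Davis, 1992). A fitted model can therefore be wrong in two ways. It can leave some serial dependence unexplained, or it can place roots on the wrong side of the circle.

Several diagnostics are available. Davis and Resnick (1986) gave the limit theory of sample autocorrelations. Lee and Ng (2010) used trimmed residuals, and Bouhaddioui and Ghoudi (2012) used ranks. Cui, Wu and Fisher (2012), our starting point, carried both methods over to non-causal stable AR models and compared their power by simulation. Later proposals use clusters of extreme residuals (Fries and Zako\"{\i}an, 2019), residual tail dependence (Hoga, 2021) and nonlinear autocovariances (Jasiak and Manafi Neyazi, 2023). Optimality theory has been developed on the $n^{-1/2}$ scale, by Hallin and Puri (1988) for finitely many lags and by Chen et al.\ (2025) for many. With tail index $\alpha<2$ that scale is too coarse, since finitely many coefficients can be estimated at rate $n^{-1/\alpha}$ (Davis et al., 1992; Andrews et al., 2009). We know of no result that says how powerful a diagnostic test can be in this setting.

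This paper answers the question for both kinds of error. A small coefficient left in the residual filter makes every large shock displace a later or an earlier residual. The displaced residual is usually not extreme, but the displacement carries a definite amount of Kullback--Leibler information. We prove that detection is possible when the total information exceeds the logarithm of the number of candidate lags, and impossible when it is smaller. A wrong causal order is always detected when $\alpha$ is fixed. It becomes hard to detect as $\alpha\to2$, and there we obtain the exact limiting power envelope. One statistic is optimal in both problems. It requires no knowledge of $\alpha$, of the innovation law or of the number of lags, and no estimate of the coefficients.

Several of our tools are classical. We average statistics whose null mean is at most one (Vovk and Wang, 2021), use the multinomial bound of Hoeffding (1965), and remove nuisance parameters by taking their least significant value (Dufour, 2006). The lower bound uses a truncated second moment (Ingster and Suslina, 2003). The stable constant comes from an identity of de Bruijn type (compare Johnson, 2013). Stable densities near the normal were expanded by Nagaev and Shkol'nik (1989), and Sokol et al.\ (2014) studied the loss of identifiability near the normal law in independent component analysis.

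Section 2 defines the test and states the main theorems. Section 3 compares it with rank portmanteau tests. The Appendix contains the proofs.

\section{Theoretical Results}

\subsection{Preliminaries}

We observe $Y_{1-p},\dots,Y_n$, and $B$ denotes the backshift. A \emph{model} is a Borel set $\Theta$ of real polynomials of degree at most $p$ with no zero on the unit circle. The main example is the set $\Theta_s$ of those with exactly $s$ zeros inside the circle, so that $\Theta_0$ is the causal model. The null hypothesis is
\[
H_0:\quad \{\phi(B)Y_t\}\text{ is i.i.d.\ for some }\phi\in\Theta .
\]
It places no restriction on the innovation law. The alternatives are two-sided linear processes
\begin{equation}\label{lin}
Y_t=\sum_{j\in\mathbb Z}\psi_jZ_{t-j},\qquad 0<\sum_j|\psi_j|^\delta\le M\max_j|\psi_j|^\delta<\infty ,
\end{equation}
where the $Z_t$ are i.i.d.\ with law $F$, and $M$ and $0<\delta<\min(\alpha,1)$ are fixed. We use two conditions.

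\begin{itemize}
\item[(A)] $F$ is continuous and its support is an interval. The tail $P(|Z|>x)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$, and $P(Z>x)/P(|Z|>x)\to\omega\in[0,1]$.
\item[(B)] $F$ has a positive $C^1$ density $f$ with $|f'(x)|\le Cf(x)/(1+|x|)$.
\end{itemize}
All non-Gaussian stable laws satisfy (A), and those with skewness $|\beta|<1$ satisfy (B). Student laws with fewer than two degrees of freedom satisfy both.

We identify a filter with its Laurent series. The residuals $X_t=\phi(B)Y_t$ have the filter $a=\phi\psi$, which is a monomial when $\phi$ is correct. We call the second largest coefficient of $a$, in modulus, its \emph{echo}. Let $\cA(m,\rho)$ be the set of filters $\psi$ in (\ref{lin}) such that, for \emph{every} $\phi\in\Theta$, there are indices $i\ne i'$ with
\[
|i-i'|\le m,\qquad |a_i|\ge|a_{i'}|\ge|a_j|\ \ (j\ne i,i'),\qquad |a_{i'}|\ge\rho|a_i| .
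\]
Thus every member of the model leaves an echo of relative size at least $\rho$ within $m$ lags.

Define a measure $\nu$ on $\mathbb R\setminus\{0\}$ by $\nu(x,\infty)=\omega x^{-\alpha}$ and $\nu(-\infty,-x)=(1-\omega)x^{-\alpha}$ for $x>0$. Let $D(x)$ be the Kullback--Leibler divergence of the law of $Z+x$ from $F$, and put
\[
K_\pm=\int D(\pm x)\,\nu(dx),\qquad K=\min(K_+,K_-)\in(0,\infty].
\]

\subsection{Goodness-of-fit testing}

For $\phi\in\Theta$ let $R_1,\dots,R_n$ be the ranks of $X_1,\dots,X_n$. Ties are broken by independent uniform variables attached to the time points. The statistic has two parts.

The first part records what happens $k$ steps from an extreme residual. Take a lag $0<|k|<n$, integers $j,h\ge1$, and $b=4^j$ with $8bh\le n$. Divide the ranks into the classes $C_l=\{r:\lceil rb/n\rceil=l\}$, $1\le l\le b$. Divide the $bh$ largest ranks into consecutive groups $G_1,\dots,G_b$ of size $h$, starting from the top. Divide the $bh$ smallest into $G_{-1},\dots,G_{-b}$, starting from the bottom. Form the table
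\[
N_{gl}=\#\{t:\ 1\le t,\,t+k\le n,\ R_t\in G_g,\ R_{t+k}\in C_l\},\qquad N_{g0}=h-\sum_{l\ge1}N_{gl},
\]
and define
\[
T_g=\frac{\prod_{l=0}^bN_{gl}!}{h!}\left(\frac{n-4bh}{\lceil n/b\rceil}\right)^{h-N_{g0}},\qquad
E_{k,j,h}=(h+2)^{-2b^2}\prod_g(1+T_g).
\]
To first order, $\log T_g$ is the log-likelihood ratio for uniformity of row $g$.

The second part looks for one short cluster of extreme ranks. For $1\le L\le n$ put
\[
U_t=\frac{n}{2(1+\log n)\min(R_t,\,n+1-R_t)},\qquad S_L=\frac1n\sum_{t=1}^{n-L+1}U_tU_{t+1}\cdots U_{t+L-1}.
\]
The weights $w_i=1/\log_2(i+1)-1/\log_2(i+2)$, $i\ge1$, sum to one. Our statistic is
\[
Q(\phi)=\frac14\sum_{k,j,h}w_{|k|}w_jw_hE_{k,j,h}+\frac12\sum_Lw_LS_L,\qquad Q^*=\inf_{\phi\in\Theta}Q(\phi).
\]
The infimum is universally measurable. At level $\gamma$ we reject $H_0$ when $Q^*\ge1/\gamma$.

\begin{theorem}\label{level}
Under $H_0$, for every $n$ and every innovation law, $P(Q^*\ge1/\gamma)\le\gamma$.
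\end{theorem}

\subsection{The detection boundary}

For sequences $m_n$ and $\rho_n>0$ let
\[
\lambda_n=nP(|Z|>1/\rho_n).
\]
This is the expected number of shocks whose echo has size at least one.

\begin{theorem}\label{upper}
Assume (A) and $m_n=o(n)$. If $\lambda_n\to\infty$ and $\limsup(\log m_n)/\lambda_n<K$, then for every $\gamma>0$
\[
\inf_{\psi\in\cA(m_n,\rho_n)}P_\psi(Q^*\ge1/\gamma)\longrightarrow1 .
\]
\end{theorem}

No test does better, even one that is told $F$ and the null polynomial.

\begin{theorem}\label{lower}
Assume (A) and (B). Let $\phi_0\in\Theta$ be such that $1/\phi_0$ satisfies (\ref{lin}) with a constant smaller than $M$, and let $P_0$ be the law of the stationary solution of $\phi_0(B)Y_t=Z_t$. There is a constant $m_0$ for which the following holds. Suppose that $m_0\le m_n\le n$, and that either $\lambda_n\to0$, or $m_n\to\infty$ and $\liminf(\log m_n)/\lambda_n>K$. Then every sequence of tests satisfies
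\[
\inf_{\psi\in\cA(m_n,\rho_n)}P_\psi(\mathrm{reject})\le P_0(\mathrm{reject})+o(1).
\]
\end{theorem}

For a fixed number $m\ge m_0$ of lags the test therefore has the optimal rate, which is $n^{-1/\alpha}$ for stable laws. For a growing number of lags the boundary is $K\lambda_n=\log m_n$, and the test attains the constant as well.

\begin{corollary}\label{stable}
Let $F$ be symmetric $\alpha$-stable with $0<\alpha<2$, let $M$ be as in Theorem \ref{lower}, and let $m_n\to\infty$ with $m_n=o(n)$. Put
\[
\rho_n=C\left(\frac{\alpha\log m_n}{n}\right)^{1/\alpha}.
\]
If $C>1$, the power of the test tends to one uniformly on $\cA(m_n,\rho_n)$. If $C<1$, no test has worst-case power on $\cA(m_n,\rho_n)$ asymptotically above its level.
\end{corollary}

Setting $\alpha=2$ formally gives the familiar threshold $(2\log m/n)^{1/2}$ for the largest of $m$ Gaussian sample autocorrelations.

\subsection{A wrong causal order}

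Let $\phi_0$ have degree exactly $p$, with $\phi_0(0)\ne0$ and no zero on the unit circle. Suppose that $\phi_0(B)Y_t=Z_t$ and that we test a model $\Theta_s$ which does not contain $\phi_0$. By compactness, $1/\phi_0\in\cA(m,\rho)$ for some fixed $m$, $\rho$ and $M$; see the proof of Theorem \ref{order}. Theorem \ref{upper} then shows that the test is consistent under (A). The difficult case is that of nearly Gaussian innovations. Let
\[
Ee^{iuZ}=e^{-\vartheta(u)},\qquad \vartheta(u)=|u|^\alpha\{1-i\beta\tan(\pi\alpha/2)\,\mathrm{sgn}\,u\},
\]
where $\alpha=\alpha_n<2$ and $\beta=\beta_n\in[-1,1]$.

\begin{theorem}\label{order}
Suppose that $n(2-\alpha_n)/(4\log n)\to\lambda\in[0,\infty)$.
\begin{itemize}
\item[(i)] For every sequence $t_n=n^{o(1)}$, $\ \liminf P(Q^*\ge t_n)\ge1-e^{-\lambda}$.
\item[(ii)] Suppose some $\phi^*\in\Theta_s$ has $|\phi^*|=|\phi_0|$ on the unit circle, as is always the case for $s=0$. Then the power of any level $\gamma$ test of $H_0$ is at most $1-(1-\gamma)e^{-\lambda}+o(1)$.
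\end{itemize}
\end{theorem}

The two parts match. Rejecting when $Q^*\ge\log n$ gives size tending to zero and limiting power at least $1-e^{-\lambda}$. If we also reject with probability $\gamma-1/\log n$ by an independent coin, the test has level $\gamma$ and attains the bound in (ii). The sample size needed to discover non-causality is thus of order $(2-\alpha)^{-1}\log\{1/(2-\alpha)\}$.

\section{Power Comparisons}

Let $\hat r_k=n^{-1}\sum_t(R_t/n-1/2)(R_{t+k}/n-1/2)$, computed from the ranks of the residuals or of their squares. The nonparametric statistics of Cui, Wu and Fisher (2012) have the form $Q_{rk}=144n\sum_{k\le m}\hat r_k^2$. For fixed $m$ and continuous i.i.d.\ residuals they converge in law to $\chi^2_m$. To separate power from estimation error, we evaluate them at a given polynomial.

\begin{theorem}\label{compare}
Fix $m$. Both versions of $Q_{rk}$ still converge in law to $\chi_m^2$ in each of the following cases.
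\begin{itemize}
\item[(i)] $F$ satisfies (A) and has a bounded density, $(1-cB^k)\phi_0(B)Y_t=Z_t$ for some $k\ge1$, the residuals are $\phi_0(B)Y_t$, and $c=O(n^{-\kappa})$ with $\kappa>\max\{1/2,1/(2\alpha)\}$.
\item[(ii)] The process is that of Section 2.4, the residuals are $\phi^*(B)Y_t$, and $2-\alpha_n=O(n^{-\kappa})$ with $\kappa>1/2$.
\end{itemize}
\end{theorem}

The critical exponents for $Q^*$ are $1/\alpha$ in the first problem and $1$ in the second. With Cauchy innovations, for example, rank correlations miss echoes somewhat smaller than $n^{-1/2}$, while $Q^*$ finds every echo of larger order than $n^{-1}$.

These comparisons are asymptotic, and we report no simulations. The normalising factors in $Q$ are conservative in small samples. At the true polynomial $Q$ is distribution-free, so its exact null quantile may replace $1/\gamma$.

\section{Appendix}

We write $C$ for constants that may change from line to line. Under (A) we fix $q$ with $\max(\delta,\alpha/2)<q<\min(\alpha,1)$, so that $E|Z|^q<\infty$. Karamata's theorem and Potter's bounds (Bingham et al., 1987, Chapter 1) give, for large $x$ and $0<e\le1$,
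\begin{gather*}
E[Z^2;|Z|\le x]\le Cx^2P(|Z|>x),\qquad E[|Z|^q;|Z|>x]\le Cx^qP(|Z|>x),\\
P(|Z|>x/e)\le Ce^qP(|Z|>x).
\end{gather*}

\begin{proposition}\label{tails}
Assume (A).
\begin{itemize}
\item[(a)] If $g$ is continuous and $|g(x)|\le C\min(x^2,|x|^q)$, then $Eg(cZ)/P(|Z|>1/c)\to\int g\,d\nu$ as $c\downarrow0$.
\item[(b)] If $0\le e_j\le1$ and $\sigma=\sum e_j^q$, then $P(\sum e_j|Z_j|>x)\le C(\sigma+\sigma^2)P(|Z|>x)$ for $x\ge x_0$. Here $C$ and $x_0$ do not depend on the $e_j$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) On $\eta\le|cZ|\le1/\eta$ this is regular variation. By the bounds above, the two remaining ranges contribute $O(\eta^{2-\alpha})$ and $O(\eta^{\alpha-q})$ in the limit.

(b) Put $y_j=e_j|Z_j|/x$. The probability is at most
\[
\sum P(y_j>1)+E\Big(\sum y_j1_{\{y_j\le1\}}\Big)^2\le\sum E\min(1,y_j^2)+\Big(\sum Ey_j^q\Big)^2 .
\]
The first sum is at most $C\sigma P(|Z|>x)$. The second term is at most $C\sigma^2x^{-2q}$, and $2q>\alpha$.
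\end{proof}

The next proposition gives uniformity over the unknown polynomial.

\begin{proposition}\label{filters}
Let $\psi\in\cA(m,\rho)$ and $\cS=\{\phi\psi/\|\phi\psi\|_\infty:\phi\in\Theta\}$. With $C$ depending only on $p,\delta,M$, the following hold.
\begin{itemize}
\item[(a)] The envelope $\bar a_j=\sup_{a\in\cS}|a_j|$ satisfies $\sum\bar a_j^\delta\le C$.
\item[(b)] $\cS$ is a union of at most $C$ classes, in each of which the largest coefficient has a fixed index $i$ and a fixed sign.
\item[(c)] For each class and each $\eta\in(0,1)$ there is a set $\cK$ of at most $(3/\eta)^{p+1}$ lags $0<|k|\le m$ such that every $a$ in the class has $\max_{k\in\cK}|a_{i+k}|\ge(1-\eta)\max_{j\ne i}|a_j|$.
\end{itemize}
\end{proposition}

\begin{proof}
Scale $\psi$ so that $\|\psi\|_\infty=1$, and write $a\in\cS$ as $\phi\psi$ with $\phi$ rescaled. Then $\|\psi\|_1\le M$ and $\|\psi\|_2\ge1$. Hence $|\psi(z)|\ge1/2$ on a subset of the unit circle of normalised measure at least $3/(4M^2)$. By compactness of the unit sphere of polynomials of degree at most $p$, the integral of $|\phi|^2$ over any such set is at least $\|\phi\|_1^2/C$. Parseval's identity gives
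\[
\|\phi\|_1^2\le C\|a\|_2^2\le C\|a\|_1\le CM\|\phi\|_1 .
\]
So $\|\phi\|_1\le C$ and $\bar a_j\le C\max_{0\le l\le p}|\psi_{j-l}|$. This proves (a). Part (b) follows because $\bar a_i=1$ at every index that carries a largest coefficient.

For (c), delete coordinate $i$ from each member of the class and rescale it to supremum norm one. The resulting sequences lie on the unit sphere of a normed space of dimension at most $p+1$. A maximal $\eta$-separated subset has at most $(3/\eta)^{p+1}$ elements. Each element attains its norm at an index $i+k$ with $0<|k|\le m$. Let $\cK$ consist of these lags.
\end{proof}

\begin{proposition}\label{smooth}
Let $Y,\tilde Y$ be random vectors in $\mathbb R^{n+p}$. Suppose that adding a constant vector $v$ changes the law of either by at most $C\|v\|_1$ in total variation. If $n^2\|Y-\tilde Y\|_1\to0$ in probability, the total variation distance between their laws tends to zero.
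\end{proposition}

\begin{proof}
Add an independent vector that is uniform on $[0,n^{-2}]^{n+p}$. This changes each law by $O(1/n)$. The two smoothed laws differ by at most $E\min(1,n^2\|Y-\tilde Y\|_1)$.
\end{proof}

\begin{proposition}\label{density}
Let $f$ be the stable density of Section 2.4 with $\varepsilon=2-\alpha\le1/10$, and let $g$ be the $N(0,2)$ density. Uniformly in $\beta$, we have $\|f-g\|_\infty\le C\varepsilon$, $\|f'\|_1\le C$ and
\[
|f(x)-g(x)-\Pi(x)|\le C\varepsilon x^{-4},\qquad
\Pi(x)=(1+\beta\,\mathrm{sgn}\,x)\frac{\Gamma(1+\alpha)\sin(\pi\alpha/2)}{\pi|x|^{1+\alpha}} .
\]
\end{proposition}

\begin{proof}
The first two bounds follow by Fourier inversion. Indeed $\|e^{-\vartheta}-e^{-u^2}\|_1\le C\varepsilon$, and $ue^{-\vartheta(u)}$ and its second derivative are bounded in $L^1$.

For the third, let $\Delta(u)=(e^{-\vartheta(u)}-1+\vartheta(u))-(e^{-u^2}-1+u^2)$. This function is $C^3$ with absolutely continuous third derivative, and it vanishes when $\alpha=2$. The derivative of $\Delta^{(4)}(u)$ in $\alpha$ is $O(|u|^{2\alpha-4}(1+|\log|u||))$ for $|u|\le1$ and $O(|u|^{\alpha-4}(1+\log|u|))$ for $|u|\ge1$. Hence $\|\Delta^{(4)}\|_1\le C\varepsilon$. Away from the origin, the distributional inverse Fourier transform of $-\vartheta$ is the L\'evy density $\Pi$, and those of $1$ and $u^2$ vanish. So the inverse transform of $\Delta$ there is $f-g-\Pi$, and $x^4$ times it is bounded by $\|\Delta^{(4)}\|_1$.
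\end{proof}

\begin{proof}[Proof of Theorem \ref{level}]
At the true polynomial the ranks form a uniform random permutation. Since $Q^*\le Q(\phi)$, Markov's inequality reduces the claim to $EE_{k,j,h}\le1$ and $ES_L\le1$.

Take $J\le2bh$ distinct ranks and prescribe, for each, the rank found $k$ steps from it. If this is possible at all, the $J$ prescriptions form disjoint directed paths. If the paths have $v\le2J$ vertices in total, there are $v-J$ of them, and their starting times determine all $v$ positions. With $(n)_v=n(n-1)\cdots(n-v+1)$, the probability of the prescription is therefore at most
\[
(n)_{v-J}/(n)_v\le(n-4bh)^{-J}.
\]
Now fix a set $\Gamma$ of rows and values for their entries. There are $\prod_{g\in\Gamma}(h!/\prod_lN_{gl}!)$ ways to assign the ranks in these rows to columns. If $J$ ranks are assigned to columns $l\ge1$, there are at most $\lceil n/b\rceil^J$ corresponding prescriptions. The given entries thus have probability at most $\prod_{g\in\Gamma}T_g^{-1}$. Each row takes at most $(h+1)^b$ values, so $E\prod_{g\in\Gamma}T_g\le(h+1)^{b|\Gamma|}$. Summing over $\Gamma$ gives
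\[
E\prod_g(1+T_g)\le\{1+(h+1)^b\}^{2b}\le(h+2)^{2b^2}.
\]

The $n$ values of $U_t$ have average at most one, and $U_t,\dots,U_{t+L-1}$ are drawn from them without replacement. By Maclaurin's inequality their product has mean at most one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We drop the subscript $n$ and put $u=1/\rho$. Decreasing $\rho$ enlarges the alternative, so we may assume $\lambda\le\sqrt n$. Then $u\to\infty$. Choose $K_0<K_1<K$ with $\log m\le K_0\lambda$ eventually.

Fix a sequence $\psi=\psi_n\in\cA(m,\rho)$ and one class from Proposition \ref{filters}(b). We shift the index of $Z$ and change its sign if necessary, which leaves $K$ unchanged. We may then assume $a_0=1$ throughout the class. Write $c(a)=\max_{j\ne0}|a_j|\ge\rho$.

Given $\epsilon>0$, we show that with probability at least $1-8\epsilon-o(1)$, every $a$ in the class admits $|k|\le m$, a bounded $j$ and $h=O(\lambda)$ for which
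\begin{equation}\label{goal}
\sum_g\log(1+T_g)\ge K_1\lambda-o(\lambda).
\end{equation}
This suffices. Indeed $-\log w_{|k|}\le\log m+2\log\log(m+2)+C$, and the other factors in $Q$ cost $O(\log\lambda)$. So (\ref{goal}) gives $\log Q\ge(K_1-K_0)\lambda-o(\lambda)\to\infty$, and the number of classes is bounded.

For fixed $b$ and $h\to\infty$ with $h=o(n)$, Stirling's formula gives, uniformly over tables,
\begin{equation}\label{stirling}
\log T_g=h\Big\{\sum_{l=1}^bp_l\log(bp_l)+p_0\log p_0\Big\}+o(h),\qquad p_l=N_{gl}/h .
\end{equation}

\emph{Step 1: large echoes.} We find a constant $H$ such that (\ref{goal}) holds whenever $c(a)>H\rho$. Take $\cK$ from Proposition \ref{filters}(c) with $\eta=1/2$. Put $\bar X_t=\sum_j\bar a_j|Z_{t-j}|$. Then $|X_t|\le\bar X_t$ for every $a$, and $E\bar X_t^q\le C$.

By Proposition \ref{tails}(b) and Markov's inequality, there is $A$ such that, with probability at least $1-\epsilon$, at most $A\lambda$ of $\bar X_1,\dots,\bar X_n$ exceed $u/2$. Set $h=\lceil A\lambda\rceil$. On this event, $|X_t|>u/2$ implies $R_t\in G_1\cup G_{-1}$.

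Choose $b=4^j$ with $\frac14\log b-A\log4\ge K_1$. Then choose a constant $y$ with
\[
P(\bar X_0>y)\le\epsilon/\max(2b,|\cK|).
\]
With probability at least $1-\epsilon$, at most $n/(2b)$ of the $\bar X_t$ exceed $y$. On this event, $|X_t|>y$ implies $R_t\in C_1\cup C_b$.

For $k\in\cK$ there are $(1+o_P(1))\lambda$ times with $|Z_t|>u$ and $1\le t,t+k\le n$. Call such a time good if $\bar X_t$ and $\bar X_{t+k}$, with the terms in $Z_t$ deleted, are both at most $y$. These reduced sums are independent of $Z_t$. The expected number of such times that are not good is therefore at most $2\epsilon\lambda/|\cK|$. With probability at least $1-6\epsilon-o(1)$, every $k\in\cK$ has at least $\lambda/2$ good times.

Let $H=5y$ and $c(a)>H\rho$. Choose $k\in\cK$ with $|a_k|\ge c(a)/2$. At a good time,
\[
|X_t|\ge u-y>u/2,\qquad |X_{t+k}|\ge H/2-y>y .
\]
So one of the rows $g=\pm1$ has $N_{g1}+N_{gb}\ge\lambda/4$. Pooling the columns $2,\dots,b-1$ by convexity shows that the braces in (\ref{stirling}) are at least $(p_1+p_b)\log b-\log4$. The choice of $b$ now gives (\ref{goal}).

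\emph{Step 2: the table for small echoes.} Consider the filters with $c(a)\le H\rho$. Choose $\eta$ with $(1-\eta)^\alpha K>K_1$, and take the corresponding $\cK$. Fix $j$, and put $b=4^j$, $\theta=2^{-j}$ and $h=\lfloor\theta\lambda\rfloor$.

Let $J_1,\dots,J_b$ be the consecutive intervals of $F$-measure $1/b$ that partition $\mathbb R$. For $1\le g\le b$ let $I_g=\{x>0:(g-1)\theta\le\nu(x,\infty)<g\theta\}$, and define $I_{-g}$ symmetrically. If $\nu$ has no mass on one half-line, we ignore the rows on that side, since their terms in (\ref{goal}) are nonnegative. Put
\[
\pi_{gl}(\tau)=\int_{I_g}P(Z+\tau x\in J_l)\,\nu(dx).
\]
We claim that for each $k\in\cK$ and $l\ge1$,
\begin{equation}\label{lln}
\sup_a|N_{gl}/\lambda-\pi_{gl}(a_k/\rho)|\to0\quad\text{in probability.}
\end{equation}

Let $e_i=\min(\bar a_i,H\rho)$ and $W_t=\sum_{i\ne0}e_i|Z_{t-i}|$. Then $|X_t-Z_t|\le W_t$ for all the filters considered, and $\sum e_i^q\le C(H\rho)^{q-\delta}\to0$. For each $\xi>0$ we obtain
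\[
P(W_t>\xi)\to0,\qquad nP(W_t>\xi u)=o(\lambda),
\]
the second by Proposition \ref{tails}(b).

The first relation shows that the empirical quantiles of $X$ of order $l/b$, $0<l<b$, converge to the endpoints of the $J_l$, uniformly in $a$. For the second, note that $\lambda^{-1}\#\{t:Z_t>xu\}\to\nu(x,\infty)$ in probability, and likewise in the lower tail. It follows that $\{t:R_t\in G_g\}$ and $\{t:Z_t/u\in I_g\}$ differ in $o_P(\lambda)$ elements, uniformly in $a$.

Next, $|X_{t+k}-Z_{t+k}-a_kZ_t|$ is at most $W_{t+k}$ with its term in $Z_t$ deleted. This bound is independent of $Z_t$. So it exceeds $\xi$ at only $o_P(\lambda)$ of the times with $Z_t/u\in I_g$.

Finally, for any interval $I$ bounded away from zero,
\[
\lambda^{-1}\#\{t:1\le t,t+k\le n,\ Z_t/u\in I,\ Z_{t+k}\le z\}\to\nu(I)F(z)
\]
in probability. The mean converges because $k=o(n)$. The variance is $O(1/\lambda)$ because each indicator is correlated with at most two others. Now write $a_kZ_t=(a_k/\rho)(Z_t/u)$, where $|a_k/\rho|\le H$. Divide $I_g$ into finitely many short intervals and a tail of small $\nu$-measure. The uniform continuity of $F$ then gives (\ref{lln}).

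\emph{Step 3: the information in the table.} Since $\sum_l\pi_{gl}=\theta$, (\ref{lln}) also gives $N_{g0}=o_P(\lambda)$. By (\ref{stirling}), the left side of (\ref{goal}) is at least $\lambda\{V_j(a_k/\rho)-o_P(1)\}$ uniformly in $a$, where
\[
V_j(\tau)=\sum_{g,l}\pi_{gl}(\tau)\log\frac{b\,\pi_{gl}(\tau)}{\theta}.
\]
This is the divergence, on the cells $I_g\times J_l$, of the image of $\nu\otimes F$ under $(x,z)\mapsto(x,z+\tau x)$ from $\nu\otimes F$ itself. As $j$ increases, the cells are refined and exhaust the space, and each row contributes a nonnegative amount. Divergences along a generating sequence of nested partitions increase to the full divergence (Gray, 2011). Hence
\[
V_j(\tau)\uparrow\int D(\tau x)\,\nu(dx)=|\tau|^\alpha K_{\mathrm{sgn}\,\tau}.
\]
If translation moves mass outside the support of $F$, both the limit and the integral are infinite, because the end cells have $F$-measure $1/b\to0$.

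Each $V_j$ is continuous. By compactness, a single $j$ satisfies $V_j>K_1$ on $\{1-\eta\le|\tau|\le H\}$. Every filter considered has $a_k/\rho$ in this set for some $k\in\cK$. This proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\ell=\log f$. Condition (B) gives
\begin{equation}\label{ratio}
|\ell(y+x)-\ell(y)|\le C\log(1+|x|)\quad\text{for all }x,y.
\end{equation}
Put $\chi(x)^2=\int\{f(y-x)-f(y)\}^2/f(y)\,dy$. Then $\chi(x)\le(1+|x|)^C-1$. Also $D(x)=E\{\ell(Z)-\ell(Z+x)\}$, and $D'(x)=-\int\ell'(y)\{f(y-x)-f(y)\}\,dy$. Therefore
\begin{equation}\label{Dprime}
|D'(x)|\le C\min(1,|x|),\qquad D(x)\le C\min\{x^2,\log(1+|x|)\}.
\end{equation}
In particular $K<\infty$.

\emph{Step 1: the alternatives.} Let $\psi^{(k)}=1/\{\phi_0(z)(1-cz^k)\}$. We show that for every $\eta>0$, if $k$ is large enough and $|c|$ small enough, then
\begin{equation}\label{member}
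\psi^{(k)}\in\cA(2k,(1-\eta)|c|).
\end{equation}
Condition (\ref{lin}) holds for small $|c|$ by the assumption on $M$.

For $\phi\in\Theta$ scale $d=\phi/\phi_0$ so that $\|d\|_\infty=|d_i|=1$, and put $e=\max_{j\ne i}|d_j|$. The filters $d$ lie in a fixed finite-dimensional space of geometrically decaying sequences. Hence $|i|\le C$. Equivalence of norms, applied to $d-d_iz^i$, gives $|d_j|\le Ce\,r^{|j|}$ for $j\ne i$, with a fixed $r<1$. In supremum norm,
\[
\phi\psi^{(k)}=d+c\,d_iz^{i+k}+O(|c|e+c^2).
\]
Write $e^*=\max(|c|,e)$. Given $\eta'>0$, for large $k$ and small $|c|$ the following hold. At least two coefficients with indices in $\{|j|\le k/2\}\cup\{i+k\}$ have modulus at least $(1-\eta')e^*$. All coefficients outside this set have modulus at most $\eta'e^*$. No coefficient has modulus above $1+\eta'$. This proves (\ref{member}).

Write $\lambda_c=nP(|Z|>1/|c|)$. If $\lambda_n\to0$, take $\eta=1/2$, $c=2\rho_n$ and $\cK=\{\mu\}$, where $\mu$ is a fixed lag large enough for (\ref{member}). Set $m_0=2\mu$.

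In the other case take a small $\eta>0$, put $\mu=\lfloor m_n^{1-\eta}/2\rfloor$, and let $\cK$ be the set of integers in $[\mu/2,\mu]$. Choose the sign of $c$ so that $K_{\mathrm{sgn}\,c}=K$, and its size so that
\[
K\lambda_c=(1-2\eta)\log\mu .
\]
For small $\eta$, the hypothesis and regular variation give $(1-\eta)|c|\ge\rho_n$ eventually. Here $|c|=n^{-1/\alpha+o(1)}$.

In both cases $\psi^{(k)}\in\cA(m_n,\rho_n)$ for $k\in\cK$, and $\mu\le n^{1-\eta}$. It suffices to show that the average over $k\in\cK$ of the laws of the data approaches $P_0$ in total variation.

\emph{Step 2: the likelihood ratio.} Let $n'=\lceil n^{1-\eta/2}\rceil$ and $\mathcal T=\{t:-n'<t\le n+n'\}$. Define $\tilde X_t=Z_t+c\tilde X_{t-k}$ for $t\in\mathcal T$, and $\tilde X_t=Z_t$ otherwise. The law $\tilde P_k$ of this sequence has density $\Lambda_k=\Lambda_{k,n+n'}$ with respect to the i.i.d.\ law $\tilde P_0$, where
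\[
\Lambda_{k,t}=\prod_{s\in\mathcal T,\ s\le t}\frac{f(X_s-cX_{s-k})}{f(X_s)} .
\]
Under $\tilde P_k$, $\log\Lambda_{k,t}$ is the sum of the increasing process $\sum_{s\le t}D(c\tilde X_{s-k})$ and a martingale. By (\ref{ratio}), the martingale has predictable quadratic variation at most $C\sum_s\log^2(1+|c\tilde X_{s-k}|)$.

Below, unmarked sums and $\ell^2$ norms run over $-n'-\mu<s\le n+n'$. Put $W=\tilde X-Z$ and $y_s=\min(1,|cZ_s|)$. The recursion gives $\|W\|_2\le2|c|\,\|Z\|_2$. Since $\|Z\|_2=O_P(n^{1/\alpha+o(1)})$, the norm $\|cW\|_2$ is $O_P(n^{-\kappa})$ for some $\kappa>0$. Proposition \ref{tails}(a) gives $\|y\|_2^2=O_P(\lambda_c)$. By (\ref{Dprime}) and the Cauchy--Schwarz inequality,
\[
\sum_s|D(c\tilde X_s)-D(cZ_s)|\le C\|cW\|_2(\|y\|_2+\|cW\|_2)=o_P(1).
\]
By Proposition \ref{tails}(a), $\sum_{s\in\mathcal T}D(cZ_{s-k})$ has mean $(K_{\mathrm{sgn}\,c}+o(1))\lambda_c$ and variance $O(\lambda_c)$. The same proposition shows that the quadratic variation is $O_P(\lambda_c)+o_P(1)$. We apply Lenglart's inequality to the martingale.

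If $\lambda_c\to0$, it follows that $\log\Lambda_k\to0$ under $\tilde P_k$, so $\tilde P_k$ approaches $\tilde P_0$ in total variation. In the other case it follows that
\begin{equation}\label{nottoolarge}
\max_{k\in\cK}\tilde P_k\Big(\max_t\Lambda_{k,t}>\mu^{1-\eta}\Big)\to0 .
\end{equation}

\emph{Step 3: averaging over the lag.} This step concerns the second case. We work under $\tilde P_0$, where $X=Z$. Let $\Omega_t$ be the event that $|cX_s|\le(\log\mu)^{2/\alpha}$ for all $-n'-\mu<s<t$, and that
\[
\sum_{s\in\mathcal T,\ s\le t}\chi(cX_{s-k})\chi(cX_{s-l})\le1/\log\mu\quad\text{for all }k\ne l\text{ in }\cK .
\]
These events are predictable and decreasing. We show that the last one, $\Omega$, has probability tending to one.

The first requirement fails with probability $\lambda_c(\log\mu)^{-2+o(1)}\to0$. When it holds, $\chi(cX_s)\le(\log\mu)^Cy_s$. Let $\zeta=n^{-\eta/8}$. The probability that two of the $y_s$ within distance $\mu$ both exceed $\zeta$ is at most
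\[
Cn\mu\,P(|cZ|>\zeta)^2\le n^{-\eta+\alpha\eta/4+o(1)}\to0 .
\]
Outside that event, for every $1\le d\le\mu$,
\[
\sum_sy_sy_{s+d}\le2\|y\|_2\Big(\sum_sy_s^21_{\{y_s\le\zeta\}}\Big)^{1/2}.
\]
The last sum has mean at most $\zeta^{2-\alpha}n^{o(1)}$, and $\|y\|_2^2=O_P(\log\mu)$. The right side is thus smaller than a negative power of $n$ with probability tending to one. Hence $\tilde P_0(\Omega)\to1$.

Let $M_k$ be the product defining $\Lambda_k$, stopped before the first time $t$ at which $\Omega_t$ fails or $\Lambda_{k,t-1}>\mu^{1-\eta}$. Then $EM_k=1$. By (\ref{ratio}) each included factor is at most $(\log\mu)^C$, so
\[
EM_k^2\le\mu^{1-\eta}(\log\mu)^C=o(\mu).
\]
For $k\ne l$, the conditional mean of the product of the two factors at time $t$ is at most $1+\chi(cX_{t-k})\chi(cX_{t-l})$. Dividing by these predictable bounds produces a supermartingale, and so $EM_kM_l\le e^{1/\log\mu}$. The average of the $M_k$ therefore tends to one in $L^2$.

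On $\Omega$ we have $\Lambda_k\ge M_k-M_k1\{\max_t\Lambda_{k,t}>\mu^{1-\eta}\}$. By optional stopping, the expectation on $\Omega$ of the subtracted term is at most the probability in (\ref{nottoolarge}). So the average of the $\Lambda_k$ is at least $1-o_P(1)$. It has mean one, and hence tends to one in $L^1$.

\emph{Step 4: return to the stationary process.} Let $Y=\psi^{(k)}(B)Z$ and $\tilde Y=\phi_0(B)^{-1}\tilde X$, observed at times $1-p,\dots,n$. Steps 2 and 3 show that the average law of $\tilde Y$ approaches $P_0$.

For $-n'/2\le s\le n+n'$, the difference between $(1-cB^k)^{-1}Z_s$ and $\tilde X_s$ involves only powers $c^j$ with $j\ge n'/(2\mu)\ge n^{\eta/2}/2$. The remaining times $s$ enter the observed values with weights $O(r^{|t-s|})$, where $|t-s|\ge n'/2-p$. So $E\|Y-\tilde Y\|_1^q$ tends to zero faster than any power of $n$, uniformly in $k$.

Adding $v$ to the observed values of $Y$ or $\tilde Y$ is achieved by adding to $Z$ a finitely supported sequence of $\ell^1$ norm at most $C\|v\|_1$. Since $\|f'\|_1<\infty$, Proposition \ref{smooth} applies and completes the proof.
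\end{proof}

\begin{proof}[Proof of Corollary \ref{stable}]
Let $Z'$ be an independent copy of $Z$. Then $Z+\rho Z'$ has the law of $(1+\rho^\alpha)^{1/\alpha}Z$. By Proposition \ref{tails}(a), as $\rho\downarrow0$,
\[
KP(|Z|>1/\rho)\sim ED(\rho Z')=E\ell(Z)-E\ell\{(1+\rho^\alpha)^{1/\alpha}Z\}.
\]
By (B), we may differentiate $-E\ell(\sigma Z)$ under the expectation. Its derivative at $\sigma=1$ is $-\int zf'(z)\,dz=1$. The right side is therefore asymptotic to $\rho^\alpha/\alpha$, and $K\lambda_n\sim n\rho_n^\alpha/\alpha$. Now apply Theorems \ref{upper} and \ref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{order}]
Put $\varepsilon=2-\alpha_n=O(\log n/n)$ and $x_n=2\sqrt{\log n}$. Let $G$ denote $N(0,2)$ variables, so that $nP(|G|>x_n)\to0$. Since $\frac2\pi\Gamma(\alpha)\sin(\pi\alpha/2)\sim\varepsilon$, Proposition \ref{density} gives
\begin{equation}\label{near}
|f(x)-g(x)|\le\frac{C\varepsilon}{(1+|x|)^{1+\alpha}},\qquad nP(|Z|>yx_n)\to\lambda/y^2\quad(y\ge1).
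\end{equation}

\emph{Part (i).} Let $\cS$ be the closure of the set of filters $\phi/\phi_0$, $\phi\in\Theta_s$, scaled so that $\|a\|_2=1$. It is a compact subset of a space of dimension $p+1$, and $|a_j|\le Cr^{|j|}$ on it for some $r<1$.

The set $\cS$ contains no monomial. If $\phi/\phi_0$ is a monomial and $\deg\phi\le p$, then $\phi$ is a multiple of $\phi_0$. But all polynomials near $\phi_0$ have the same number of zeros inside the circle as $\phi_0$, and this number is not $s$. By compactness, the second largest coefficient is bounded below on $\cS$, which gives the membership in $\cA(m,\rho)$ stated in Section 2.4. Also $\max_j|a_j|$ is bounded away from one. For any $y>1$ close enough to one, we can therefore choose $J$ and $\eta_1>0$ such that
\begin{equation}\label{energy}
y\max_j|a_j|\le1,\qquad y^2\sum_{|j|\le J}a_j^2\ge1+\eta_1\qquad(a\in\cS).
\end{equation}

We next bound the number of large residuals. For every $\eta>0$, with probability tending to one,
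\begin{equation}\label{count}
\#\{t\le n:|X_t|\ge vx_n\}\le n^{1-\min(v^2,1)+\eta}\qquad\text{for all }v\ge0\text{ and }a\in\cS .
\end{equation}
To see this, use (\ref{near}) to couple the $Z_t$ with i.i.d.\ $G_t$ so that $P(Z_t\ne G_t)\le C\varepsilon$. With probability tending to one, there are at most $\log^2n$ disagreements in $[-n,2n]$, and $|Z_t|+|G_t|\le n+t^2$ for all $t$. Then $|X_t-a(B)G_t|\le1$ for all $a$, except at the $O(\log^4n)$ times within distance $\log^2n$ of a disagreement.

For fixed $a$ and $v$ we have $P(|a(B)G_t|\ge vx_n)\le2n^{-v^2}$. Apply Markov's inequality on finite nets of $\cS$ and of $v\in[0,1]$. With probability tending to one, $\max_{1\le t\le n}|(a-a')(B)G_t|\le C\|a-a'\|_2\,x_n$ for all $a,a'\in\cS$. Sufficiently fine nets and monotonicity in $v$ now give (\ref{count}).

Since $\min(R_t,n+1-R_t)\le\#\{t':|X_{t'}|\ge|X_t|\}$, (\ref{count}) implies, for large $n$,
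\begin{equation}\label{Ubound}
U_t\ge n^{\min(X_t^2/x_n^2,\,1)-2\eta}.
\end{equation}

With probability tending to $1-e^{-\lambda/y^2}$, some $t\in[\sqrt n,n-\sqrt n]$ has $|Z_t|>yx_n$. By independence, the expected number of such times with $\sum_{i\ne0}r^{|i|}|Z_{t+i}|>x_n^{1/2}$ tends to zero. So at such a time $X_{t+j}=a_jZ_t+O(x_n^{1/2})$, uniformly over $|j|\le J$ and $a\in\cS$. By (\ref{energy}) and (\ref{Ubound}),
\[
S_{2J+1}\ge n^{\eta_1-2(2J+1)\eta-o(1)}\qquad\text{for all }a\in\cS .
\]
For small $\eta$, this shows that $Q^*$ exceeds a positive power of $n$. Letting $y\downarrow1$ proves (i).

\emph{Part (ii).} By (\ref{near}),
\[
n\int_{-x_n}^{x_n}\frac{(f-g)^2}{g}\le Cn\varepsilon^2\int_0^{x_n}\frac{e^{x^2/4}}{(1+x)^5}\,dx\le\frac{C(n\varepsilon)^2}{x_n^6}\to0 .
\]
Let $F'$ be $F$ conditioned on $[-x_n,x_n]$. The conditioning removes mass $O(1/n)$, and $P(|G|>x_n)=o(1/n)$. Hence the squared Hellinger distance from $F'$ to $N(0,2)$ is $o(1/n)$.

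Replace the $Z_t$ outside $[-\sqrt n,n+\sqrt n]$ by independent $N(0,2)$ variables. By Proposition \ref{smooth}, the geometric decay of $1/\phi_0$ and the bound on $\|f'\|_1$, this changes the law of the data by $o(1)$. With probability tending to $e^{-\lambda}$, all the remaining $Z_t$ lie in $[-x_n,x_n]$. Given that event they are i.i.d.\ with law $F'$. The conditional law of the data is then within $o(1)$, in total variation, of the Gaussian AR process with polynomial $\phi_0$.

That Gaussian process satisfies $H_0$, because $\phi^*(B)Y_t$ is Gaussian with constant spectral density. The power of a level $\gamma$ test is thus at most $\gamma e^{-\lambda}+1-e^{-\lambda}+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{compare}]
In both cases we write $X_t=X_t^0+W_t$ with $X^0$ continuous and i.i.d. The order of a pair $s<t$, or of its absolute values, can change only if
\begin{equation}\label{flip}
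\big||X_s^0|-|X_t^0|\big|\le|W_s|+|W_t| .
\end{equation}
If this has probability at most $\pi_n$ for all pairs, the normalised ranks change on average by $O_P(\pi_n)$. So does each $\hat r_k$. It suffices to show that $\pi_n=o(n^{-1/2})$.

In (i) take $X^0=Z$. The variables $Z_s,W_s,W_t$ are independent of $Z_t$, whose density is bounded. So (\ref{flip}) has probability at most $CE\min(1,|W_0|)\le C|c|^q$. Take $q$ close to $\min(\alpha,1)$.

In (ii) let $a=\phi^*/\phi_0$ and $X^0=a(B)G$, with the coupling used for (\ref{count}). This sequence is i.i.d.\ Gaussian, since $|a|=1$ on the circle. Splitting the sum $W_t=a(B)(Z-G)_t$ at $|j|=C\log(1/\varepsilon)$ gives $P(|W_t|>\varepsilon)\le C\varepsilon\log(1/\varepsilon)$. Hence $\pi_n\le C\varepsilon\log(1/\varepsilon)=o(n^{-1/2})$.
\end{proof}

\section*{References}
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

{\sc Andrews, B., Calder, M., and Davis, R. A.} (2009) Maximum likelihood estimation for $\alpha$-stable autoregressive processes. {\em Ann. Statist.}, 37, 1946--1982.

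{\sc Bingham, N. H., Goldie, C. M., and Teugels, J. L.} (1987) {\em Regular Variation}. Cambridge University Press.

{\sc Bouhaddioui, C. and Ghoudi, K.} (2012) Empirical processes for infinite variance autoregressive models. {\em J. Multivariate Anal.}, 107, 319--335.

{\sc Breidt, F. J. and Davis, R. A.} (1992) Time-reversibility, identifiability and independence of innovations for stationary time series. {\em J. Time Ser. Anal.}, 13, 377--390.

{\sc Chen, D., Song, F., and Feng, L.} (2025) Rank based tests for high dimensional white noise. {\em Statist. Sinica}, 35, 1323--1347.

{\sc Cui, Y., Wu, R., and Fisher, T. J.} (2012) Diagnostic tests for non-causal time series with infinite variance. arXiv:1209.4013.

{\sc Davis, R. A., Knight, K., and Liu, J.} (1992) M-estimation for autoregressions with infinite variance. {\em Stochastic Process. Appl.}, 40, 145--180.

{\sc Davis, R. A. and Resnick, S. I.} (1986) Limit theory for the sample covariance and correlation functions of moving averages. {\em Ann. Statist.}, 14, 533--558.

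{\sc Dufour, J.-M.} (2006) Monte Carlo tests with nuisance parameters. {\em J. Econometrics}, 133, 443--477.

{\sc Fries, S. and Zako\"{\i}an, J.-M.} (2019) Mixed causal-noncausal AR processes and the modelling of explosive bubbles. {\em Econometric Theory}, 35, 1234--1270.

{\sc Gouri\'eroux, C. and Zako\"{\i}an, J.-M.} (2017) Local explosion modelling by non-causal process. {\em J. R. Stat. Soc. Ser. B}, 79, 737--756.

{\sc Gray, R. M.} (2011) {\em Entropy and Information Theory}, 2nd ed. New York: Springer.

{\sc Hallin, M. and Puri, M. L.} (1988) Optimal rank-based procedures for time series analysis: testing an ARMA model against other ARMA models. {\em Ann. Statist.}, 16, 402--432.

{\sc Hoeffding, W.} (1965) Asymptotically optimal tests for multinomial distributions. {\em Ann. Math. Statist.}, 36, 369--401.

{\sc Hoga, Y.} (2021) Extremal dependence-based specification testing of time series. arXiv:2108.01910.

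{\sc Ingster, Yu. I. and Suslina, I. A.} (2003) {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. New York: Springer.

{\sc Jasiak, J. and Manafi Neyazi, A.} (2023) GCov-based portmanteau test. arXiv:2312.05373.

{\sc Johnson, O.} (2013) A de Bruijn identity for symmetric stable laws. Preprint.

{\sc Lee, S. and Ng, C. T.} (2010) Trimmed portmanteau test for linear processes with infinite variance. {\em J. Multivariate Anal.}, 101, 984--998.

{\sc Nagaev, A. V. and Shkol'nik, S. M.} (1989) Some properties of symmetric stable distributions close to the normal distribution. {\em Theory Probab. Appl.}, 33, 139--144.

{\sc Resnick, S. I.} (1997) Heavy tail modeling and teletraffic data. {\em Ann. Statist.}, 25, 1805--1869.

{\sc Sokol, A., Maathuis, M. H., and Falkeborg, B.} (2014) Quantifying identifiability in independent component analysis. {\em Electron. J. Stat.}, 8, 1438--1459.

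{\sc Vovk, V. and Wang, R.} (2021) E-values: calibration, combination and applications. {\em Ann. Statist.}, 49, 1736--1754.

\end{document}
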